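# Competitive Ratio One for Bandit Online Optimization with General Switching Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

In bandit online optimization with switching cost, a learner pays $f(x_t)+c(x_t,x_{t-1})$ at time $t$ without knowing either function. It observes the first term with noise and the second exactly. Shi, Tan and Li obtained constant competitive ratios under a growth condition and a relaxed triangle inequality, and asked for lower bounds and optimal algorithms. We remove both conditions, so the offline optimum may have to move forever. We propose Circulation Search, whose competitive ratio nevertheless tends to one. For Matérn costs, its rate of convergence is minimax optimal up to logarithmic factors over a wide range of parameters, including every dimension when $c$ has smoothness at most four. We also show that, in high dimension, travelling between experiments can cost polynomially more than learning either function.

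## 1 INTRODUCTION

In robotics, power management and online control, a decision is charged both for its quality and for the move needed to reach it. Shi et al. [2023] studied the case where both charges are black boxes. Their algorithms, Greedy Search and Alternating Search, have competitive ratios (CR) bounded asymptotically by constants $\psi>1$.

Their assumptions make it free to stay at a minimizer of $f$, so a constant trajectory is optimal up to an additive constant. The same holds in later work on metric costs. Without this property the problem changes. For example, take $f\equiv1$ and $c(x,y)=1-(x-y)^2$ on $[0,1]$. Staying anywhere costs 2 per step, while alternating between the endpoints costs 1. A learner must now find a good cycle, of unknown length, from a single trajectory. Our contributions are as follows.

- We propose Circulation Search (CS) in Section 4. For Hölder continuous kernels, it improves Theorem 1 of Shi et al. in three ways: the limiting ratio is 1, the error term is smaller, and the two structural assumptions are dropped.
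- Our main result uses the exact observations of $c$, as Alternating Search does. Let $f$ and $c$ have Matérn smoothness $\nu$ and $s$, let $d$ be the dimension, and put
$$\Phi(a)=\min\Big\{\frac{\nu}{2\nu+d},\ \frac{s}{2d+(s-a)_+}\Big\}.\tag{1}$$
Then CS has $CR=1+\tilde O(T^{-\Phi(4)})$.
- In Section 5 we prove the lower bound $1+\tilde\Omega(T^{-\Phi(12)})$. The exponents agree if $s\le4$, if $d\le 4$, or if $\nu\le2$, among other cases. A gap remains for some smooth costs in high dimension.

| Algorithm | Competitive ratio | Requirements |
|---|---|---|
| Greedy Search | $\psi+\tilde O(\gamma'_T/\sqrt T)$ | $f+c$ in an RKHS, (G), (Tr), $\eta^2<\lambda$ |
| Alternating Search | $\psi+\tilde O((\gamma_T/\sqrt T)^{1/2})$ | $f$ and $c(\cdot,v)$ in RKHSs, (G), (Tr) |
| Chen and Al Kontar [2024] | $1+\tilde O(\sqrt{\gamma_T/T}+T^{-1/d})$ | $f$ in an RKHS, $c$ a known metric of dimension $d$ |
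| CS (Corollary 1) | $1+\tilde O(\sqrt{\gamma'_T/T})$ | $f+c$ in an RKHS |
| CS (Theorem 2) | $1+\tilde O(T^{-\Phi(4)})$ | $f$, $c(\cdot,v)$, $c(v,\cdot)$ in Matérn RKHSs |
| Lower bound (Theorem 3) | $1+\tilde\Omega(T^{-\Phi(12)})$ | As for Theorem 2 |

Table 1: Guarantees when the cost per step is bounded below by a positive constant. Here $\gamma_T$ and $\gamma'_T$ are information gains in dimensions $d$ and $2d$. Conditions (G) and (Tr) are stated in Section 2.

### 1.1 RELATED WORKS

#### 1.1.1 Online Optimization with Switching Cost

Besides Shi et al. [2023], the closest work is Chen and Al Kontar [2024]. They visit each batch of queries along a short tour in a known metric. We also route batches, but our cost is unknown and need not vanish on the diagonal.

Our model is a deterministic Markov decision process with continuous states and actions. Ortner [2010] learns optimal cycles in the finite case. Vakili and Olkhovskaya [2024] study kernel models with finitely many actions and unknown transitions, and obtain regret $\tilde O(T^{3/4})$ for very smooth kernels. Neither result covers our setting.

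Several of our tools are classical. Optimization over stationary edge distributions goes back to Manne [1960]. Semiconcave potentials are standard in discrete weak KAM theory [Zavidovique, 2012]. Joining random segments through a matching appears in the stacker crane problem [Treleaven et al., 2013], and we analyze it by a dyadic method like that of Fournier and Guillin [2015].

#### 1.1.2 Bayesian Optimization

Without switching cost, Li and Scarlett [2022] attain regret $\tilde O(\sqrt{T\gamma_T})$ by maximum-variance sampling and elimination. CS applies their scheme to distributions over moves. For Matérn kernels, the noisy rate is $T^{1-\nu/(2\nu+d)}$ up to logarithms, with the lower bound due to Scarlett et al. [2017]. Iwazaki [2025] gives nearly optimal noise-free bounds, and our Lemma 2 is an analogue of his width estimate for a larger class.

Our lower bounds hide a bump, as in Bull [2011]. One of them also uses digits and convexity in the spirit of Behrend [1946]. See Hunter et al. [2026] for related point–line configurations.

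## 2 PROBLEM FORMULATION

Let $\mathcal X=[0,1]^d$. An *edge* $e=(x,y)\in\mathcal X^2$ is a move from $y$ to $x$, and a *walk* is a sequence of consecutive moves. Starting from $x_0$, the learner picks $x_1,\dots,x_T$, where $T\ge2$ is known. After the move $e_t=(x_t,x_{t-1})$ it observes $f(e_t)+\varepsilon_t$ and $c(e_t)$.

We allow $f$ to depend on the whole edge. The usual case is $f(x,y)=f(x)$, with a kernel that depends only on destinations. Put $h=f+c$ and
$$\mathrm{OPT}=\inf_{x^*_1,\dots,x^*_T}\sum_{t=1}^Th(x_t^*,x_{t-1}^*),\qquad \mathrm{Reg}=\sum_{t=1}^Th(e_t)-\mathrm{OPT},$$
where $x_0^*=x_0$. If $h\ge h_{\min}>0$, then
$$CR=1+\mathrm{Reg}/\mathrm{OPT}\le1+\mathrm{Reg}/(h_{\min}T).\tag{2}$$

**Assumption 1.** The noises $\varepsilon_t$ are independent, centered and $R$-subGaussian.

**Assumption 2.** $\|f\|_k\le B$ in the reproducing kernel Hilbert space (RKHS) of a known, nonzero, Hölder continuous kernel $k$ with $k(e,e)\le1$.

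**Assumption 3.** $c$ belongs to a known convex class $\mathcal C=-\mathcal C$, whose members are bounded by $B$ and uniformly Hölder continuous.

By Hölder continuity, there is a known grid $V\subset\mathcal X$, of size polynomial in $T$, such that rounding an edge to $V^2$ changes $h$ by at most $1/T$.

Shi et al. assume $0\le c\le D$ and, for a minimizer $x^*$ of $f$ and constants $\lambda,\eta>0$,
$$f(x)-f(x^*)\ge\lambda c(x,x^*),\tag{G}$$
$$c(x,z)\le\eta\big(c(x,y)+\min\{c(y,z),c(z,y)\}\big).\tag{Tr}$$
We use these only for comparison, in Corollary 1(b). Throughout, constants may depend on the fixed parameters of the model. The symbols $\tilde O$ and $\tilde\Omega$ also hide powers of $\log T$ and of $\log(1/\delta)$, where $\delta$ is the failure probability.

## 3 PRELIMINARY: HOW TO ESTIMATE THE TWO COSTS

Let $S$ be a list of edges, with kernel matrix $K_S$ and noisy observations $y_S$ of $f$. Write $k_S(e)=(k(e',e))_{e'\in S}$. The Gaussian process posterior is
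$$\hat f_S(e)=k_S(e)^\top(K_S+I)^{-1}y_S,\qquad \sigma_S^2(e)=k(e,e)-k_S(e)^\top(K_S+I)^{-1}k_S(e).$$
The maximal information gain is $\gamma_T=\sup_{|S|\le T}\frac12\log\det(I+K_S)$. For the Matérn kernel $k_\nu$ on $\mathcal X$, $\gamma_T=O(T^{d/(2\nu+d)})$ [Janz et al., 2026, Corollary 7].

Set $\iota=\log(6|V|^2T^2/\delta)$ and $\beta=B+R\sqrt{2\iota}$.

**Lemma 1** (Theorem 1 of Vakili et al. [2021]). *Under Assumptions 1 and 2, if $S$ is chosen independently of its observation noise, then for each fixed $e$, $|f(e)-\hat f_S(e)|\le\beta\sigma_S(e)$ with probability at least $1-2e^{-\iota}$.*

For the switching cost, define
$$\omega_S(e)=\sup\{c'(e):c'\in\mathcal C,\ c'|_S=0\},\qquad \Lambda_m=\sup_{e_1,\dots,e_m}\sum_{i=1}^m\omega_{(e_1,\dots,e_{i-1})}(e_i).$$
If $\mathcal C$ is an RKHS ball of radius $B$, then $\omega_S$ is $B$ times the noise-free posterior standard deviation.

Let $\hat c_S(e)$ be the midpoint of the interval $\{c'(e):c'\in\mathcal C,\ c'|_S=c|_S\}$. Half the difference of two members of $\mathcal C$ lies in $\mathcal C$, so $|c-\hat c_S|\le\omega_S$. Our estimate of $h$ and its width are
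$$\hat h_S=\hat f_S+\hat c_S,\qquad W_S=\beta\sigma_S+\omega_S.$$
The width does not increase as $S$ grows, and it does not depend on the observed values.

Alternating Search assumes that each section $c(\cdot,v)$ has bounded RKHS norm. We use the two-sided version
$$\mathcal C_s=\{c:\ \|c(\cdot,v)\|_{k_s}\le B\text{ and }\|c(v,\cdot)\|_{k_s}\le B\text{ for all }v\in\mathcal X\},$$
which satisfies Assumption 3. Without (G), some regularity in the second argument is necessary. Indeed, take $f=0$ and $c(x,y)=b\mathbf 1\{y\ne y^*\}$, with $b>0$ and $y^*$ uniformly random. Every $c(\cdot,v)$ is constant, but almost surely the learner pays $bT$ while $\mathrm{OPT}\le b$.

**Lemma 2.** *For $\mathcal C=\mathcal C_s$, $\Lambda_m=O\big((1+m^{1-s/(2d)})\log^3(2m)\big)$.*

*Proof.* See Section B of the Supplementary Material. □

## 4 HOW TO COMPETE WITH A MOVING OPTIMUM: CIRCULATION SEARCH

A *circulation* is a probability distribution $\mu$ on $V^2$ whose two marginals equal a common distribution $\bar\mu$. We write $\langle\mu,h\rangle$ for its mean cost. The edge frequencies of any closed walk in $V$ form a circulation.

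A *segment* of length $\ell$ is drawn from $\mu$ as follows. Take $z_0\sim\bar\mu$, and then make $\ell$ moves, going from $y$ to $x$ with probability $\mu(x,y)/\bar\mu(y)$. Every edge of the segment has law $\mu$, and its two endpoints have the same law.

CS plans many segments and then joins them into one walk. It measures proximity in the coordinates $\theta\in[0,1]^d$ given by $x=\phi(\theta)$, where
$$\phi:\mathbb R^d\to\mathcal X,\qquad \phi(\theta)_j=\sin^2(\pi\theta_j/2).$$
This change of coordinates removes boundary effects from the analysis.

**Linking rule.** Start with $m$ chains, each consisting of one segment, and put $J=\lfloor(\log_2m)/d\rfloor$. For $j=J,J-1,\dots,0$, partition the $\theta$-cube into dyadic cubes of side $2^{-j}$. While some cube contains the end of one chain and the start of a different chain, concatenate these two chains. After level $0$, one chain remains.

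**Algorithm 1** Circulation Search (CS)

1. **Input:** $V$, $\beta$, $T$ and a segment length $\ell\in\{2,\dots,T\}$. Let $\mathcal P_0$ be the set of all circulations.
2. **For** epochs $p=0,1,\dots$, until time $T$, set $m=2^p$ and $S_0=\emptyset$, and do the following.
   - **Plan.** For $i=1,\dots,m$, choose $\mu_i\in\arg\max_{\mu\in\mathcal P_p}\langle\mu,W_{S_{i-1}}\rangle$. Draw a segment $z_{i,0},\dots,z_{i,\ell}$ from $\mu_i$, and write $e_{i,j}=(z_{i,j},z_{i,j-1})$. Append $e_{i,2},\dots,e_{i,\ell}$ to $S_{i-1}$ to get $S_i$.
   - **Play.** Order the segments by the linking rule. For each segment in turn, play $z_{i,1},\dots,z_{i,\ell}$.
   - **Eliminate.** Put $w_p=\max_{\mu\in\mathcal P_p}\langle\mu,W_{S_m}\rangle$ and
$$\mathcal P_{p+1}=\Big\{\mu\in\mathcal P_p:\ \langle\mu,\hat h_{S_m}\rangle\le\min_{\mu'\in\mathcal P_p}\langle\mu',\hat h_{S_m}\rangle+2w_p\Big\}.$$

Joining the segments alters only their first edges, so every edge of $S_m$ is traversed and observed. Unlike Alternating Search, CS needs no value of $c$ off its own trajectory. The cost of the alterations depends on the following condition.

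**Assumption 4.** For some $\alpha\in[0,2]$ and $L$, every function $F$ of the form $h(\phi(\cdot),v)$ or $h(v,\phi(\cdot))$ satisfies
$$F(\theta+z)+F(\theta-z)\le2F(\theta)+L\|z\|_\infty^\alpha\qquad(\theta,z\in\mathbb R^d).$$

This always holds with $\alpha=0$ and $L=8B$. It holds with $\alpha>0$ when the sections of $h$ are uniformly bounded in $C^\alpha$.

**Theorem 1.** *Let Assumptions 1–4 hold, and put $M=\lceil T/\ell\rceil$. With probability at least $1-\delta$, CS satisfies*
$$\mathrm{Reg}=\tilde O\Big(\sqrt{T\gamma_T}+\ell(1+\gamma_T+\Lambda_M)+\sqrt M+M^{1-\alpha/d}\Big).$$

*Proof.* See Section A of the Supplementary Material. □

Short segments give more flexible exploration, while long segments need fewer links. We first balance these effects in the two settings of Shi et al.

**Corollary 1.** *Under Assumption 1, each of the following holds with probability at least $1-\delta$, for a suitable $\ell$.*

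*(a) If $h$ satisfies Assumption 2 for a kernel with information gain $\gamma'_T$, then CS run on the total cost has $\mathrm{Reg}=\tilde O(\sqrt{T\gamma'_T})$.*

*(b) If $f=f(x)$ satisfies Assumption 2, $0\le c\le D$, and (G) and (Tr) hold, then CS run on $f$ alone has $\mathrm{Reg}=\tilde O(\sqrt{T\gamma_T})$.*

*Proof.* For (a), apply Theorem 1 with $h$ in place of $f$, $\mathcal C=\{0\}$, $\alpha=0$ and $\ell=\max\{2,\lfloor\sqrt{T/(1+\gamma'_T)}\rfloor\}$.

For (b), put $r_t=f(x_t)-f(x^*)$. Part (a), applied to $f$, bounds $\sum_tr_t$. Conditions (Tr) and (G) give $c(e_t)\le(\eta/\lambda)(r_t+r_{t-1})$ for $t\ge2$. Since $\mathrm{OPT}\ge Tf(x^*)$, we get $\mathrm{Reg}\le D+(1+2\eta/\lambda)\sum_tr_t$. □

The reduction in (b) works for any bandit algorithm, so (G) and (Tr) make it unnecessary to learn $c$. Our main theorem treats the case where $c$ must be learned.

**Theorem 2.** *Let $\nu,s>0$. Suppose that Assumption 1 holds, that $f=f(x)$ has $\|f\|_{k_\nu}\le B$, and that $c\in\mathcal C_s$. For a choice of $\ell$ depending only on $T,d,\nu,s$, with probability at least $1-\delta$, CS satisfies*
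$$\mathrm{Reg}=\tilde O\Big(T^{1-\frac{\nu}{2\nu+d}}+T^{1-\frac{s}{2d+(s-4)_+}}\Big).$$
*If also $h\ge h_{\min}>0$, then $CR=1+\tilde O(T^{-\Phi(4)})$.*

*Proof.* See Section C of the Supplementary Material. □

The ratio therefore tends to one in every dimension and for every positive smoothness.

## 5 HOW FAST THE RATIO CAN CONVERGE: LOWER BOUNDS

Let the noise be $N(0,R^2)$ with $R>0$. Let $\mathcal R_T$ be the minimax expected regret over $f=f(x)$ with $\|f\|_{k_\nu}\le B$ and over nonnegative $c$ in the Matérn-$s$ ball of radius $B$ on $\mathcal X^2$. Restricting to a slice does not increase the RKHS norm, so this ball lies inside $\mathcal C_s$.

**Theorem 3.** *For all $d\ge1$ and $\nu,s>0$,*
$$\mathcal R_T=\tilde\Omega\Big(T^{1-\frac{\nu}{2\nu+d}}+T^{1-\frac{s}{2d+(s-12)_+}}\Big).$$

*Proof.* See Section D of the Supplementary Material. □

To pass to competitive ratios, apply the theorem with a smaller radius and add a constant to $f$. The resulting instances have $0<h_{\min}\le h\le2B$ for a small fixed $h_{\min}$. Hence every algorithm has worst-case expected ratio $1+\tilde\Omega(T^{-\Phi(12)})$.

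**Corollary 2.** *If $s\le4$ or $s(\nu+d)\ge\nu(2d-4)$, then $\mathcal R_T=\tilde\Theta(T^{1-\Phi(4)})$, and CS attains this rate.*

*Proof.* Either condition gives $\Phi(4)=\Phi(12)$. Combine Theorem 3 with Theorem 2 for $\delta=1/T$. □

For example, the robot experiment of Shi et al. uses $d=14$ and smoothness $3/2$. For these parameters, the minimax ratio over our class is $1+\tilde\Theta(T^{-3/56})$.

One might expect the regret to be the sum of the noisy rate for $f$ and the noise-free rate $T^{1-s/(2d)}$ for $c$. This is true for $s\le4$. By Theorem 3, it fails by a polynomial factor when $12<s=\nu<d-12$. In the hard instances every candidate cycle is nearly optimal, but moving between the candidates is expensive.

## 6 CONCLUSION

Smoothness alone suffices for a competitive ratio tending to one, and CS converges at the optimal rate in the range of Corollary 2. Outside that range, we have only shown that the exponent lies between $\Phi(4)$ and $\Phi(12)$. Our guarantees are statistical: CS solves linear programs over a fine grid and needs to evaluate $\omega_S$ and $\hat c_S$. Closing the gap and finding an efficient implementation are left open.

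# SUPPLEMENTARY MATERIAL

We use three standard facts.

**(F1)** The Matérn-$s$ RKHS on $[0,1]^n$ is the Sobolev space $H^{s+n/2}$, with an equivalent norm [Wendland, 2004]. This space embeds in the Hölder–Zygmund space of order $s$ [Triebel, 1992]. Its unit ball is therefore bounded in $C^\alpha$ for each $\alpha<s$. On any subcube of side $r$, each member of the ball is within $O(r^s)$, in supremum norm, of a polynomial of degree at most $\lfloor s\rfloor$.

**(F2)** Let $Y_1,\dots,Y_m\in[0,b]$ be adapted, with conditional means $\bar Y_i$. Each of the inequalities
$$\sum Y_i\le2\sum\bar Y_i+b\iota,\qquad \sum\bar Y_i\le2\sum Y_i+2b\iota$$
fails with probability at most $e^{-\iota}$. This follows from Markov's inequality, using $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

**(F3)** A sum of $m$ martingale differences in Euclidean space, each of norm at most $\sqrt2$, has norm above $2\sqrt{m\iota}$ with probability at most $2e^{-\iota}$ [Pinelis, 1994, Theorem 3.5].

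## A PROOF OF THEOREM 1

**Step 1: a nonnegative reduced cost.** Let $h^*$ be the infimum of the mean cost over all closed walks in $\mathcal X$. Since $|h|\le2B$, we have $|h-h^*|\le4B$.

Let $U(x)$ be the infimum of $\sum(h-h^*)$ over walks with at least one edge that end at $x$. Any walk can be closed by one more edge, so $U\ge-4B$. A single edge shows that $U\le4B$. Appending an edge gives $U(x)\le U(y)+h(x,y)-h^*$. Hence
$$\rho(x,y):=h(x,y)-h^*+U(y)-U(x)\in[0,12B].$$
A walk $x_0,\dots,x_T$ costs $Th^*+\sum\rho+U(x_T)-U(x_0)$. Applying this to the learner and to any comparator, we obtain
$$\mathrm{Reg}\le\sum_{t=1}^T\rho(e_t)+8B.\tag{3}$$
Also, $\langle\mu,\rho\rangle=\langle\mu,h\rangle-h^*$ for every circulation $\mu$.

The function $U\circ\phi$ is an infimum of functions of the form $\text{constant}+h(\phi(\cdot),v)$. The inequality in Assumption 4 is preserved by infima. Thus $\rho(x,\phi(\cdot))$ satisfies it with constant $2L$. Dropping the nonnegative term at $\theta-z$ gives
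$$\rho(x,\phi(\theta'))\le2\rho(x,\phi(\theta))+2L\|\theta'-\theta\|_\infty^\alpha.\tag{4}$$
This inequality takes the place of a triangle inequality for $c$.

**Step 2: the total cost of links.** Fix an epoch that starts by time $T$, and condition on the earlier epochs. Since $(m-1)\ell<T$, we have $m\le M$.

For a dyadic cube $Q$, let $D_Q$ be the number of segment starts $z_{i,0}$ in $Q$ minus the number of segment ends $z_{i,\ell}$ in $Q$, in $\theta$-coordinates. Given the previous segments, the two endpoints of segment $i$ have the same law. The vector $(D_Q)$, indexed by the cubes of level $j$, is therefore a sum as in (F3). By Cauchy–Schwarz, except with probability $2Je^{-\iota}$,
$$\sum_{Q\text{ of level }j}|D_Q|\le2\sqrt{2^{jd}m\iota}\qquad(1\le j\le J).$$

A link made at level $j$ or finer removes one chain start and one chain end from the same cube of level $j$. It thus preserves their difference in every such cube. When level $j$ is finished, a cube containing both a start and an end contains exactly one of each. The number of remaining chains is therefore at most
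$$\sum_Q(|D_Q|+1)\le3\sqrt{2^{jd}m\iota},$$
where we used $2^{jd}\le m$. This bounds the number of links made at level $j-1$, each of which has length at most $2^{1-j}$ in the supremum norm.

At level $J$ there are at most $m$ links, each of length at most $2m^{-1/d}$. The sum $\Gamma$ of the $\alpha$-th powers of all link lengths thus satisfies
$$\Gamma\le4m^{1-\alpha/d}+12\sqrt{m\iota}\sum_{j=1}^J2^{j(d/2-\alpha)}=\tilde O\big(\sqrt M+M^{1-\alpha/d}\big).\tag{5}$$

**Step 3: the width after a completed epoch.** Put
$$\bar\sigma_i=\frac1{\ell-1}\sum_{j=2}^\ell\sigma_{S_{i-1}}(e_{i,j}),\qquad v_i=\sum_{j=2}^\ell\sigma^2_{S_{i-1}}(e_{i,j}).$$
The variable $\beta\bar\sigma_i+\omega_{S_{i-1}}(e_{i,2})$ lies in $[0,2\beta]$ and has conditional mean $\langle\mu_i,W_{S_{i-1}}\rangle$. This mean is at least $w_p$, by the choice of $\mu_i$ and the monotonicity of the width. Monotonicity also gives $\sum_i\omega_{S_{i-1}}(e_{i,2})\le\Lambda_M$. By (F2), except with probability $e^{-\iota}$,
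$$mw_p\le2\beta\sum_i\bar\sigma_i+2\Lambda_M+4\beta\iota.$$

Let $\Sigma_i$ be the posterior covariance matrix of $e_{i,2},\dots,e_{i,\ell}$ given $S_{i-1}$. Its trace is $v_i$. Taking Schur complements,
$$\sum_i\log(1+v_i)\le\sum_i\log\det(I+\Sigma_i)=\log\det(I+K_{S_m})\le2\gamma_T.$$
Hence $\sum_i\min\{1,v_i\}\le3\gamma_T$. Moreover,
$$\bar\sigma_i\le\mathbf 1\{v_i>1\}+\sqrt{\min\{1,v_i\}/(\ell-1)},$$
so Cauchy–Schwarz gives $\sum_i\bar\sigma_i\le3\gamma_T+\sqrt{6m\gamma_T/\ell}$. Since $m\ell\le T$ in a completed epoch,
$$2^p\ell w_p=\tilde O\big(\sqrt{T\gamma_T}+\ell(1+\gamma_T+\Lambda_M)\big).\tag{6}$$

**Step 4: elimination.** The walk of an epoch is fixed before any of its noise is drawn. By Lemma 1, a completed epoch has $|\hat h_{S_m}-h|\le W_{S_m}$ on $V^2$, except with probability $2|V|^2e^{-\iota}$.

Let $\mu^*$ minimize $\langle\mu,h\rangle$ over $\mathcal P_0$. Rounding closed walks to $V$ shows that $\langle\mu^*,h\rangle\le h^*+1/T$. On the confidence events, the mean cost of every member of $\mathcal P_p$ is estimated to within $w_p$. By induction, $\mu^*$ is never eliminated, and
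$$\langle\mu,\rho\rangle\le4w_p+1/T\qquad\text{for all }\mu\in\mathcal P_{p+1}.\tag{7}$$

**Step 5: summation.** Let $Y_i=\sum_{j=1}^\ell\rho(e_{i,j})\in[0,12B\ell]$. Its conditional mean is $\ell\langle\mu_i,\rho\rangle$.

Apply (4) to the first edge of each segment. For the segment played first, bound the displacement by 1. The reduced cost of the played epoch is then at most
$$2\sum_iY_i+2L(1+\Gamma).$$
As $\rho\ge0$, this also holds for an epoch cut short at time $T$. For $p\ge1$, (F2) and (7) give, with a further failure probability $e^{-\iota}$,
$$\sum_iY_i\le2\cdot2^p\ell\,(4w_{p-1}+1/T)+12B\ell\iota.$$
For $p=0$ we use $Y_1\le12B\ell$.

There are $O(\log T)$ epochs, and each has $2^p\ell\le2T$. Substituting (5) and (6) into these bounds and using (3) proves the stated rate. The total failure probability is at most $T(2|V|^2+2+2T)e^{-\iota}\le\delta$. □

## B PROOF OF LEMMA 2

Partition $\mathcal X^2$ into $2^{2dj}$ cells $Q\times Q'$ of side $2^{-j}$. Let $\Pi_x$ and $\Pi_y$ be tensor Lagrange interpolation of coordinate degree $\lfloor s\rfloor$ on $Q$ and $Q'$, at rescaled copies of fixed nodes. Their operator norms for the supremum norm do not depend on $j$. For $c\in\mathcal C_s$, applying (F1) to sections gives, on the cell,
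$$\|c-\Pi_x\Pi_yc\|_\infty\le\|c-\Pi_xc\|_\infty+\|\Pi_x\|\,\|c-\Pi_yc\|_\infty=O(2^{-js}).$$
The interpolants form a bounded subset of a space of fixed dimension. So on each cell, $\mathcal C_s$ is covered by fewer than $2^{q_j}$ balls of radius $C2^{-js}$, for a constant $C$ and an integer $q_j=O(j+1)$.

Fix $e_1,\dots,e_m$. Write $\omega_i=\omega_{(e_1,\dots,e_{i-1})}(e_i)$ and $t_j=2Cq_j2^{-js}$. We claim that, in each cell, fewer than $q_j$ of these edges have $\omega_i>t_j$.

Suppose that $q_j$ such indices exist. For each, choose $c_i\in\mathcal C_s$ that vanishes at all earlier edges and has $c_i(e_i)>t_j$. For every subset $A$ of these indices, the function $q_j^{-1}\sum_{i\in A}c_i$ belongs to $\mathcal C_s$. If $i$ is the first index at which two subsets differ, their functions differ at $e_i$ by $c_i(e_i)/q_j>2C2^{-js}$. These $2^{q_j}$ functions contradict the covering bound, which proves the claim.

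Let $J=\lfloor(\log_2m)/(2d)\rfloor$. Group the indices with $\omega_i>t_J$ by the least $j$ for which $\omega_i>t_j$. Then
$$\sum_i\omega_i\le mt_J+Bq_0+\sum_{j=1}^Jq_j2^{2dj}t_{j-1}=O\big((1+m^{1-s/(2d)})\log^3(2m)\big).\qquad\square$$

## C PROOF OF THEOREM 2

Put $A=T^{1-\nu/(2\nu+d)}$, so that $A\ge\sqrt T$ and $\gamma_T=O(A^2/T)$. Let
$$\alpha=\min\{2,\ s/2,\ \nu d/(2\nu+d)\}.$$
Since $\alpha<\min\{\nu,s\}$, Assumption 4 follows from (F1). For $\ell=O(T/A)$, Theorem 1 and Lemma 2 give
$$\mathrm{Reg}=\tilde O\big(A+TM^{-s/(2d)}+M^{1-\alpha/d}\big).$$

If $\alpha=s/2$ or $\alpha=\nu d/(2\nu+d)$, take $\ell=2$. The bound becomes $\tilde O(A+T^{1-s/(2d)})$, which suffices.

Otherwise $\alpha=2$, $s>4$ and $d>4$. Put $M_0=T^{2d/(2d+s-4)}\le T$ and take $\ell=\max\{2,\lfloor T/\max\{A,M_0\}\rfloor\}$. Then $\ell=O(T/A)$ and $M=\Theta(\max\{A,M_0\})$. The regret bound follows from
$$TM_0^{-s/(2d)}=M_0^{1-2/d}=T^{1-s/(2d+s-4)}.$$
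The bound on CR follows from (2). □

## D PROOF OF THEOREM 3

Taking $c=0$ gives an ordinary Matérn bandit, whose minimax expected regret is $\Omega(T^{1-\nu/(2\nu+d)})$ [Scarlett et al., 2017, Theorem 2]. This proves the first term and absorbs the additive constants below. From now on, $f=0$.

### D.1 Hiding a good edge

**Lemma 3.** *Let $c_0\ge0$ have Matérn-$s$ norm at most $B/2$ on $\mathcal X^2$. Let $0<r\le1$, and let $e_1,\dots,e_N$ be edges at pairwise supremum distance at least $2r$. Suppose each lies on a closed walk of at most $P$ edges along which $c_0=0$. Call the open ball of radius $r$ around $e_i$ target $i$.*

*(a) If $N\ge2T$, then $\mathcal R_T\ge\Omega(Tr^s/P)-O(1)$.*

*(b) Call an edge cheap if $c_0\le\tau$ on it. If every walk of cheap edges meets at most three targets and $N\ge12$, then $\mathcal R_T\ge\Omega(\min\{Tr^s/P,\ \tau N\})-O(1)$.*

*Proof.* Fix a smooth function $b:\mathbb R^{2d}\to[0,1]$, supported in $(-1,1)^{2d}$, with $b(0)=1$. Put $b_i(e)=\epsilon\, b((e-e_i)/r)$. By scaling, its $H^{s+d}$ norm is $O(\epsilon r^{-s})$. If $\epsilon$ is a small constant times $r^s$, the costs
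$$c^{(0)}=\epsilon+c_0,\qquad c^{(i)}=\epsilon+c_0-b_i$$
are therefore nonnegative and have norm at most $B$.

Fix an algorithm, and let $H$ be the number of distinct targets it meets under $c^{(0)}$.

Suppose first that $\mathbb EH\le N/2$, which always holds in case (a). Then some target $i$ is missed with probability at least $1/2$. The same is true under $c^{(i)}$, because the observations agree until that target is met. On this event the learner pays at least $\epsilon T$. Entering the closed walk through $e_i$ and repeating it costs at most $\epsilon T+B-\epsilon\lfloor(T-1)/P\rfloor$. Regret is always nonnegative, so its expectation is at least $\Omega(Tr^s/P)-O(1)$.

Now suppose that $\mathbb EH>N/2$ in case (b). If the learner uses $K$ edges that are not cheap, they split its trajectory into at most $K+1$ cheap walks. Hence $H\le4K+3$. Under $c^{(0)}$ we have $\mathrm{OPT}\le\epsilon T+B$, so the expected regret is at least $\tau(N/2-3)/4-B$. □

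Apply (a) with $c_0=0$, $P=2$ and a grid of edges with $r=\Theta(T^{-1/(2d)})$. This proves the theorem for $s\le12$. If $s>12$ and $d\le6$, the second term of the theorem is at most 1. It remains to treat $s>12$ and $d\ge7$.

We construct many cycles of zero cost, each carrying a label that cannot be changed cheaply.

### D.2 Labels

Let $q=2^p\ge2$, and let $Q=2^{p'}$ be the least power of two with $Q\ge8dq^3$. A *label* is a pair $i=(u,v)$ with $u,v\in\{0,\dots,q-1\}^{d-2}$. There are $N=q^{2d-4}$ labels. Define
$$\xi_i=u/q+v/Q,\qquad \zeta_i=v/q+u/Q,\qquad a_i=\xi_i\cdot\zeta_i.$$
The vectors $\zeta_i$ are exactly the vectors in $[0,1)^{d-2}$ whose nonzero binary digits lie at positions in
$$\mathcal I=\{1,\dots,p\}\cup\{p'-p+1,\dots,p'\}.$$
Let $\pi:\mathcal I\to\mathcal I$ exchange $n$ and $n+p'-p$ for $n\le p$. Moving each digit from position $n$ to position $\pi(n)$ turns $\zeta_i$ into $\xi_i$.

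For distinct labels $i=(u,v)$ and $i'=(u',v')$, we claim that
$$\|(\xi_i,\zeta_i)-(\xi_{i'},\zeta_{i'})\|_\infty\ge\frac1{2q},\qquad |2\xi_i\cdot\zeta_{i'}-a_i-a_{i'}|\ge\frac1{2qQ}.\tag{8}$$
The first bound holds because $1/q-q/Q\ge1/(2q)$. For the second, expand
$$2\xi_i\cdot\zeta_{i'}-a_i-a_{i'}=\frac{A_1}{q^2}-\frac{A_2}{qQ}+\frac{A_3}{Q^2},$$
where
$$\begin{aligned}A_1&=2u\cdot v'-u\cdot v-u'\cdot v',\\ A_2&=\|u-u'\|_2^2+\|v-v'\|_2^2,\\ A_3&=2v\cdot u'-u\cdot v-u'\cdot v'.\end{aligned}$$
These are integers with $1\le A_2\le2dq^2$ and $|A_3|\le2dq^2$. Hence $A_2/(qQ)\le1/(4q^2)$ and $|A_3|/Q^2\le1/(4qQ)$. If $A_1\ne0$, the expression has absolute value at least $1/(2q^2)$. If $A_1=0$, it has absolute value at least $3/(4qQ)$. This proves (8).

### D.3 A program that preserves its label

Consider real registers $Z=(z,a,w)\in\mathbb R^{d-2}\times\mathbb R\times\mathbb R$. An instruction leaves unchanged every register it does not assign. A *scan of $z_j$ with a given update* consists of the following $p'+2$ instructions.

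- Set $w\leftarrow z_j$.
- For $n=1,\dots,p'$, choose a bit $b_n$, with $b_n=0$ forced if $n\notin\mathcal I$. Set $w\leftarrow2w-b_n$. If $b_n=1$, apply the update in the same instruction.
- Check that $w=0$.

The program repeats four stages.

1. Scan each $z_j$ with update $a\leftarrow a-2^{-\pi(n)}z_j$. Then check that $a=0$.
2. Scan each $z_j$ with update $a\leftarrow a+2^{-\pi(n)}z_j$.
3. Scan each $z_j$ with update $z_j\leftarrow z_j+2^{-\pi(n)}-2^{-n}$.
4. *Jump* to any $(z',a',w')$ with $2z\cdot z'=a+a'$.

It has $P=O(\log q)$ instructions. We call one execution of stages 1–3 a *pass*.

Start from $(\zeta_i,a_i,0)$ and choose the true binary digits in each scan. Stage 1 subtracts $a_i$ from $a$, stage 2 restores it, and stage 3 produces $(\xi_i,a_i,0)$. The program can then jump back to $(\zeta_i,a_i,0)$. So every label has an exact periodic execution, whose registers stay in $[-d,d]^d$.

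Give the $l$-th instruction a nonnegative penalty $G_l(Z,Z')$, where $Z$ and $Z'$ are the old and new registers:

| Instruction | Penalty |
|---|---|
| One affine map $F$ | $\lVert Z'-F(Z)\rVert_2^2$ |
| A choice between $F_0$ and $F_1$ | $\lVert Z'-F_0(Z)\rVert_2^2\,\lVert Z'-F_1(Z)\rVert_2^2$ |
| A check | $\lVert Z'-Z\rVert_2^2$ plus the square of the checked register |
| The jump | $(2z\cdot z'-a-a')^2$ |

These polynomials have degrees and coefficients bounded independently of $q$.

**Lemma 4.** *Let $\Delta=\kappa/(PqQ)$, where $\kappa>0$ is a sufficiently small constant. Consider a sequence of register vectors that follows the instructions in cyclic order, with every penalty at most $\Delta^2$. There is a single label $i$ such that every complete pass starts with $(z,a)=(\zeta_i,a_i)+O(P\Delta)$ and ends with $(z,a)=(\xi_i,a_i)+O(P\Delta)$.*

*Proof.* In a choice instruction, the $w$-components of $F_0(Z)$ and $F_1(Z)$ differ by 1. One of the two distances is thus at least $1/2$, and the other is at most $2\Delta$. So every instruction of a pass is obeyed up to error $2\Delta$.

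Consider a scan, and let $w_n$ be the value of $w$ after bit $n$. Then
$$|w_0-z_j|\le2\Delta,\qquad |w_n-2w_{n-1}+b_n|\le2\Delta,\qquad |w_{p'}|\le\Delta.$$
Multiplying the middle relations by $2^{-n}$ and telescoping gives $|z_j-\sum_nb_n2^{-n}|\le5\Delta$, where $z_j$ is the value at the start of the scan.

Until its third scan begins, $z_j$ drifts by at most $2P\Delta$. Distinct bit strings represent numbers at least $1/Q$ apart. For small $\kappa$, the three scans of $z_j$ in a pass therefore read the same bits. These bits define a label $i$, and the pass starts with $z=\zeta_i+O(P\Delta)$.

Stage 1 then subtracts $\xi_i\cdot\zeta_i+O(P\Delta)$ from $a$. Its final check forces the initial value of $a$ to be $a_i+O(P\Delta)$. Stage 2 restores this value up to $O(P\Delta)$, and stage 3 ends with $z=\xi_i+O(P\Delta)$.

If consecutive complete passes have labels $i$ and $i'$, the jump between them gives
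$$|2\xi_i\cdot\zeta_{i'}-a_i-a_{i'}|=O(P\Delta)=O(\kappa/(qQ)).$$
The implied constant depends only on $d$. For small $\kappa$, (8) forces $i=i'$. □

### D.4 From the program to a smooth cost

Place $P$ cubes of side $1/P$ along the diagonal of $\mathcal X$, with disjoint interiors. Let $Z_l$ be the translation and dilation that maps cube $l$ onto $[-2d,2d]^d$. Indices are taken modulo $P$, and the jump is instruction $P$.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals 1 on $[-d,d]^d$ and is supported in $(-2d,2d)^d$. With $n_0=\lceil s+d\rceil$, define
$$c_0(x,y)=\kappa'P^{-n_0}\Big[1-\sum_{l=1}^P\chi(Z_l(y))\,\chi(Z_{l+1}(x))\,e^{-G_l(Z_l(y),Z_{l+1}(x))}\Big].$$
The summands have disjoint supports, so $c_0\ge0$. The derivatives of the bracket up to order $n_0$ are $O(P^{n_0})$. By (F1), $c_0$ has norm at most $B/2$ for a small constant $\kappa'>0$.

The exact execution for label $i$ gives a closed walk of $P$ edges along which $c_0=0$. Let $e_i$ be its jump edge, and take $r=1/(32dPq)$. In register coordinates this radius is $1/(8q)$. By (8), the edges $e_i$ are at least $4r$ apart. Every target consists of moves from the interior of cube $P$ to the interior of cube 1.

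Set $\tau=\kappa'P^{-n_0}\Delta^2/2$. On a cheap edge, one summand is at least $1-\Delta^2/2$. Such an edge moves from the interior of some cube $l$ to that of cube $l+1$, with $G_l\le\Delta^2$. Lemma 4 therefore applies to every cheap walk, and only its jumps can meet targets.

Each jump other than the first and the last lies between two complete passes. By Lemma 4, the $z$-registers at both ends of all these jumps are within $O(P\Delta)$ of those of a single $e_i$. By (8), these jumps meet no target other than target $i$. Thus a cheap walk meets at most three targets.

Finally, $r^s/P=\tilde\Omega(q^{-s})$. Since $qQ=O(q^4)$, we also have $\tau=\tilde\Omega(q^{-8})$. With $N=q^{2d-4}$, Lemma 3(b) gives
$$\mathcal R_T\ge\tilde\Omega\big(\min\{Tq^{-s},\ q^{2d-12}\}\big)-O(1).$$
Choosing $q$ to be a power of two of order $T^{1/(2d+s-12)}$ yields $\mathcal R_T=\tilde\Omega(T^{1-s/(2d+s-12)})$. □
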